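\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Exact Zeno Criterion for Planar Stochastic Hybrid Loads with a Corner, and Their Aggregate Model Beyond the Zeno Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregate models of responsive loads are derived from stochastic hybrid systems (SHS) under the hypothesis that the number of switchings in a finite time has a finite mean. This paper asks whether the hypothesis holds when the switching surfaces meet, and what becomes of the aggregate model when it fails. We consider planar SHS with uniformly nondegenerate Lipschitz noise and forced switchings only. The modes occupy overlapping sectors with a common vertex and can all be reached from one another. The answer is given by an explicit index $\kappa$, computed from the switching rays and the noise covariances at the vertex. If $\kappa>0$, the number of switchings has all moments. If $\kappa=0$, which is always the case for mode-independent noise, it is finite but has a tail of order $n^{-1/2}$ and an infinite mean. If $\kappa<0$, Zeno executions have positive probability, whatever the drift and the noise level. In all three cases the process has a unique continuation that spends no time at the vertex, and all regularizations of the switching logic near the vertex converge to it. The weak forward equation has exactly one solution among probability densities with locally bounded first moments, so no corner condition is needed beyond conservation of mass.
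\end{abstract}

\section{Introduction}

A responsive load is usually kept from switching too often by hysteresis: after one switching, its state must travel some distance before the next can occur. Aggregate load models rely on this. They describe a population by a density that leaves each mode through a switching surface and enters another mode, and they presume that this flow is finite.

For first-order thermostatically controlled loads, such a model goes back to Malham\'e and Chong~\cite{MC}. Zhao and Zhang~\cite{ZZ} extended it to stochastic hybrid systems (SHS) with general switching surfaces in several dimensions. They obtained coupled Fokker--Planck equations with an absorbing, a continuity and a conservation condition on the surfaces. Their derivation assumes that there is no Zeno execution, meaning that the number $N_t$ of switchings up to time $t$ is finite. It also uses $EN_t<\infty$, which \cite[Remark 2]{ZZ} presents as a consequence. A finite mean is likewise a standing hypothesis of the general theories in~\cite{Davis,BL}, and the forward equation in~\cite{Bect} is built on a mean jump intensity.

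These hypotheses are usually verified by keeping the post-jump states uniformly away from the outflow surfaces. The model of~\cite{ZZ} does not require this. Its state spaces may have corners and its continuous state is not reset, so all the surfaces can run into one point, where the hysteresis shrinks to nothing. This is the typical picture when hysteresis is relative rather than absolute, as in the scale-independent logic of~\cite{HLM}. To our knowledge, it has not been asked whether a noisy system is Zeno at such a point, or whether its aggregate model is still valid.

This paper answers both questions for planar systems with nondegenerate noise and forced switchings, whose modes occupy overlapping sectors and communicate with one another. There are two contributions. The first is an exact criterion. We define an index $\kappa$ by finite linear algebra, and prove that there is no Zeno execution if and only if $\kappa\ge0$, while $EN_t<\infty$ if and only if $\kappa>0$. The gap between the two conditions is not exceptional: mode-independent noise always gives $\kappa=0$. In particular, the implication in \cite[Remark 2]{ZZ} is false.

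The second contribution is that, for this class, the aggregate model needs neither hypothesis. The process has a unique continuation that spends no time at the corner, and its law is the only probability solution of the weak forward equation, within a natural moment class. What is lost is regularity. The time-averaged density at distance $r$ from the corner has mean size $r^{-\alpha}$, where $\alpha$ solves an explicit equation and is positive exactly in the Zeno case.

Several earlier works are closely related. For deterministic hybrid systems there are Lyapunov conditions for Zeno behavior (see~\cite{MA} for a recent treatment), and different regularizations can give different continuations~\cite{JELS}. Our method follows the analysis of reflected Brownian motion in a wedge by Varadhan and Williams~\cite{VW}, from which we take homogeneous harmonic functions and the decomposition into excursions. That a changing covariance can drive a process to a point is known from~\cite{GS}; see also~\cite{PPS}. Bass and Pardoux~\cite{BP} proved uniqueness for diffusions with coefficients constant on polyhedra by showing that exit laws forget the starting point across many scales. Costantini and Kurtz~\cite{CK} extended that idea beyond exact scale invariance. Averaging logarithmic scale factors over a finite chain is familiar from random walks on two-dimensional complexes~\cite[Ch.~5]{FMM}, and the heavy tail at $\kappa=0$ has the same origin as that of Brownian windings~\cite{Spitzer}. In the diffusion results just cited, the coefficients are functions of the position. Here they depend on the past through the mode, and the quantity of interest is the number of switchings.

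Section~II gives a motivating example, and Section~III introduces the model and the index. Section~IV counts the switchings. Section~V treats the continuation and the forward equation. Applications follow in Section~VI, conclusions in Section~VII, and the main proofs in the Appendix.

\textbf{Notation}: $B_r$ is the closed disc of radius $r$ about the origin, and $a\vee b=\max(a,b)$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\langle\psi,\mu\rangle=\int\psi\,d\mu$.

\section{Motivating Example}
\label{sec:mot}

One compressor serves three identical zones, one at a time. When zone $q$ is served, the temperatures satisfy
\[
dy_i=(-a_1y_i+a_2-a_3\mathbf 1_{\{i=q\}})\,dt+\sigma_i\,dW_i .
\]
The Wiener processes are independent, $\sigma_q=\sigma_{\rm on}>0$, and $\sigma_i=\sigma_{\rm off}>0$ for $i\ne q$. The deviations $x_i=y_i-\frac13\sum_jy_j$ satisfy a closed equation in the plane $x_1+x_2+x_3=0$. The compressor moves from zone $q$ to zone $p$ when $x_p$ reaches $(1+\delta)x_q$, where $\delta>0$. Mode $q$ therefore has the state space
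\[
X_q=\{x:\ x_p<(1+\delta)x_q\ \text{for both }p\ne q\}.
\]
This is a convex sector, and each switching lands in the interior of another such sector. The coefficients and surfaces meet the requirements of~\cite{ZZ}, with two post-jump modes per mode, an extension that is allowed there.

Planar Brownian motion does not hit points, so one may expect the common vertex to be harmless. Section~\ref{sec:app} shows otherwise. If $\sigma_{\rm on}<\sigma_{\rm off}$, then $N_t$ has all moments. If $\sigma_{\rm on}=\sigma_{\rm off}$, then $N_t$ is finite but $EN_t=\infty$. If $\sigma_{\rm on}>\sigma_{\rm off}$, by however little, then $N_t=\infty$ with positive probability. Increasing $\delta$ changes none of these conclusions.

\section{A Hybrid Load Model with a Corner}

\subsection{Standing Assumptions}

Let $Q$ be a finite set of modes and $X=\bigcup_q\{q\}\times X_q$, with $X_q\subset\mathbb R^2$. The hybrid state $\xi=(q,x)$ satisfies
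\begin{equation}
dx=f(q,x)\,dt+\sigma(q,x)\,dW, \label{sde}
\end{equation}
where $W$ is a planar Wiener process. Put $\Sigma=\sigma\sigma^T$ and $L\psi=f\cdot\nabla\psi+\frac12Tr(\Sigma\nabla^2\psi)$.

\begin{assumption}\label{A1}
Each $\sigma(q,\cdot):\mathbb R^2\to\mathbb R^{2\times2}$ is bounded and Lipschitz, and $\Sigma\ge cI$. Each $f(q,\cdot)$ is continuous off the origin, and $|f(q,x)|\le C(1+|x|)$.
\end{assumption}

\begin{assumption}\label{A2}
Each $X_q$ is an open sector with vertex $0$ and opening in $(0,2\pi)$. Its two boundary rays, without the vertex, are its \emph{edges}. An edge $e$ is labelled by its own mode $e^-$ and has a post-jump mode $e^+$ with $e\subset X_{e^+}$. The graph on $Q$ with arcs $e^-\to e^+$ is strongly connected.
\end{assumption}

Both assumptions are in force throughout. The switching rule is
\begin{equation}
q(t)=e^+\quad\text{when } q(t^-)=e^-\text{ and }x(t)\in e. \label{rule}
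\end{equation}
There is no reset of $x$ and no random switching.

\begin{example}\label{ex:hvac}
\textbf{HVAC with a pinched deadband.} Let $x_1$ and $x_2$ be the air and mass temperatures of a second-order air conditioning load, measured from reference values. The unit turns off at $x_1=0$ and on at $x_1=\delta|x_2|$. The OFF mode has $X_0=\{x_1<\delta|x_2|\}$, and the ON mode has $X_1=\{x_1>0\}$.
\end{example}

\begin{rem}
Assumption~\ref{A1} is preserved by any bi-Lipschitz change of coordinates that fixes the origin and is $C^2$ elsewhere, with bounded second derivatives. The results therefore also apply to curved edges that such a map straightens.
\end{rem}

In each mode, (\ref{sde}) is well posed in law~\cite{SV}. Concatenating these diffusions by (\ref{rule}) gives the \emph{minimal process}. It is defined up to the time $\zeta\le\infty$ at which $x$ reaches the origin. Indeed, for some $c_0\in(0,\frac12)$,
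\begin{equation}
\operatorname{dist}(x,\partial X_{e^+})\ge c_0|x|\quad\text{for all }x\in e, \label{gap}
\end{equation}
so switchings can accumulate in finite time only at $x=0$. We let $N_t$ be the number of switchings up to time $\min(t,\zeta)$.

\subsection{The Corner Index}

In the coordinates $\Sigma(q,0)^{-1/2}x$, the noise of mode $q$ is isotropic at the vertex. Let $(\rho_q,\theta_q)$ be the corresponding polar coordinates, so that
\[
\rho_q(x)=|\Sigma(q,0)^{-1/2}x|,\qquad X_q=\{0<\theta_q<\varphi_q\}.
\]
Let $a(q)$ and $b(q)$ be the edges $\theta_q=0$ and $\theta_q=\varphi_q$. For an edge $e$ and any $x\in e$, define
\[
m_e=\rho_{e^+}(x)/\rho_{e^-}(x),\qquad \vartheta_e=\theta_{e^+}(x)\in(0,\varphi_{e^+}).
\]
For $|s|<s^*:=\pi/\max_q\varphi_q$, let $M(s)$ be the matrix indexed by edges whose row $e$, with $p=e^+$, has the two nonzero entries
\begin{equation}
\begin{aligned}
M_{e,a(p)}(s)&=m_e^s\,\frac{\sin s(\varphi_p-\vartheta_e)}{\sin s\varphi_p},\\
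M_{e,b(p)}(s)&=m_e^s\,\frac{\sin s\vartheta_e}{\sin s\varphi_p}.
\end{aligned}\label{M}
\end{equation}
At $s=0$ they are $1-\vartheta_e/\varphi_p$ and $\vartheta_e/\varphi_p$. Thus $M(0)$ is stochastic, and it is irreducible by Assumption~\ref{A2}.

\begin{defn}
(Corner index) Let $(w_e)$ be the stationary distribution of $M(0)$. The corner index is
\begin{equation}
\kappa=\sum_e w_e\log m_e . \label{kappa}
\end{equation}
\end{defn}

The index measures the mean change of the logarithmic distance to the vertex per switching. It does not involve $f$, and it is unchanged when $\sigma$ is multiplied by a constant.

The matrix $M(s)$ encodes the generator boundary condition of~\cite{ZZ}. Write $J\psi=\psi(e^+,x)-\psi(e^-,x)$ for $x\in e$, so that this condition reads $J\psi=0$. For a vector $u$ indexed by edges and $0<|s|<s^*$, set
\[
H^s_u(q,x)=\rho_q^s\,\frac{u_{a(q)}\sin s(\varphi_q-\theta_q)+u_{b(q)}\sin s\theta_q}{\sin s\varphi_q}.
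\]
With $L_0\psi=\frac12Tr(\Sigma(q,0)\nabla^2\psi)$, we have
\begin{equation}
L_0H^s_u=0,\qquad JH^s_u=\rho_{e^-}^s\,(M(s)u-u)_e\ \text{ on }e. \label{H}
\end{equation}
If $u$ has positive entries, then $H^s_u\asymp|x|^s$.

\begin{lem}\label{lem:alpha}
(Corner exponent) The Perron root $\Lambda(s)$ of $M(s)$ is strictly log-convex, with $\Lambda(0)=1$ and $\Lambda'(0)=\kappa$. If $\kappa\ne0$, the equation $\Lambda(\alpha)=1$ has exactly one nonzero root $\alpha\in(-s^*,s^*)$. Its sign is opposite to that of $\kappa$, and $\alpha<1$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:alpha}.\end{IEEEproof}

When $\kappa=0$ we set $\alpha=0$.

\section{The Number of Switchings}

\subsection{Zeno Criterion}

\begin{thm}\label{thm:tri}
(Trichotomy) For every initial state in $X$ and every $t>0$:
\begin{enumerate}
\item If $\kappa>0$, then $\zeta=\infty$ a.s., and $N_t$ has finite moments of all orders.
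\item If $\kappa=0$, then $\zeta=\infty$ a.s., and $P(N_t>n)\asymp n^{-1/2}$ as $n\to\infty$. In particular, $EN_t=\infty$.
\item If $\kappa<0$, then $P(N_t=\infty)=P(\zeta\le t)>0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:tri}.\end{IEEEproof}

\begin{rem}
Consider a load of any order with Lipschitz drift and constant matrices $\sigma(q)$. Suppose that it switches as in Assumption~\ref{A2} on two outputs $y=Dx$, with $D\Sigma(q)D^T$ positive definite. Girsanov's theorem removes the drift of $y$ on bounded time intervals, and $(q,y)$ is then a planar system of the above type. Hence such a load also has Zeno executions if and only if $\kappa<0$.
\end{rem}

\subsection{Regularized Executions}

A real controller would override its logic near the vertex. We allow it to do so in any nonanticipating way.

\begin{defn}
($\eps$-execution) For $\eps\ge0$, an $\eps$-execution is a solution of (\ref{sde}) on $[0,\infty)$ with $x$ continuous and $q$ progressively measurable. While $|x|>\eps$, we require that $x\in X_q$, and that $q$ be right-continuous, piecewise constant and change only by (\ref{rule}).
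\end{defn}

For $\eps>0$ such processes exist. For instance, freeze the mode whenever $x$ enters $B_{\eps/2}$, and restart in any admissible mode when $|x|=\eps$. There is one, because the union of the sectors is open and closed in $\mathbb R^2\setminus\{0\}$. Existence for $\eps=0$ is part of Theorem~\ref{thm:cont}.

\begin{thm}\label{thm:occ}
(Concentration at the corner) Fix an initial state in $X$ and $t>0$. Let $N_t(r)$ count the switchings in $[0,t]$ that occur at $r<|x|\le2r$. For all small $r>0$, and uniformly over all $\eps$-executions with $0\le\eps\le r/4$,
\[
E\int_0^t\mathbf 1_{B_r}(x(s))\,ds\asymp r^{2-\alpha},\qquad EN_t(r)\asymp r^{-\alpha}.
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:occ}.\end{IEEEproof}

Summing over dyadic $r$ gives the cost of a fine regularization. As $\eps\to0$, the mean number of switchings outside $B_{4\eps}$ stays bounded if $\kappa>0$. It is of order $\log(1/\eps)$ if $\kappa=0$, and of order $\eps^{-\alpha}$ if $\kappa<0$.

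\section{PDE Characterization Beyond the Zeno Time}

\subsection{Continuation of the Process}

Take the disjoint union of the closed sectors. Glue each edge $e$ to its copy in mode $e^+$, and identify all the vertices with one point $o$. This makes $X^*=X\cup\{o\}$ a topological space in which switchings are continuous.

Let $\mathcal D_0$ consist of the functions $\psi$ that are $C^2$ on each closed sector, vanish for large $|x|$, are constant near $o$, and satisfy $J\psi=0$. Let $\mathcal D_c$ consist of those that vanish near $o$.

\begin{defn}
(Continuation) A continuation is a continuous process $\xi$ in $X^*$ that spends zero Lebesgue time at $o$, and for which
\begin{equation}
\psi(\xi(t))-\int_0^tL\psi(\xi(s))\,ds \label{mart}
\end{equation}
is a martingale for every $\psi\in\mathcal D_0$.
\end{defn}

\begin{thm}\label{thm:cont}
(Unique continuation) For every initial law on $X^*$ there is a continuation, and it is unique in law. It is a $0$-execution and agrees with the minimal process up to $\zeta$. As $\eps\to0$, any $\eps$-executions with this initial law converge to it in law, with $x$ converging locally uniformly and $q$ converging in Lebesgue measure on bounded intervals.
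\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:cont}.\end{IEEEproof}

\begin{rem}
For an initial state in $X$, Dynkin's formula extends to every bounded $\psi$ that is $C^2$ with bounded derivatives and satisfies $J\psi=0$. Indeed, interpolating $\psi$ to the constant $\psi(o)$ inside $B_r$ changes $L\psi$ by $O(1/r)$ there. By Theorem~\ref{thm:occ} the error is $O(r^{1-\alpha})$, which tends to zero since $\alpha<1$.
\end{rem}

\subsection{PDE Model}

The PDE and the three boundary conditions of \cite[Theorems 1 and 2]{ZZ} result from integrating by parts in
\begin{equation}
\langle\psi,\mu_t\rangle=\langle\psi,\mu_0\rangle+\int_0^t\langle L\psi,\mu_s\rangle\,ds,\qquad\psi\in\mathcal D_c, \label{fwd}
\end{equation}
when $\mu_t$ has a piecewise smooth density. We work with (\ref{fwd}) itself and assume no smoothness. Its test functions vanish near $o$, so it imposes nothing at the corner.

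\begin{thm}\label{thm:pde}
(Well-posedness of the aggregate model) Let $\mu_0$ be a probability measure on $X$ with a finite first moment. There is exactly one measurable family $(\mu_t)_{t\ge0}$ of probability measures on $X^*$ that satisfies (\ref{fwd}), has locally bounded first moments, and has a density on $X$ for almost every $t$. It is the family of laws of the continuation.

If $\kappa<0$, the laws of the minimal process killed at $\zeta$ also satisfy (\ref{fwd}), and have mass less than one for all $t>0$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:pde}.\end{IEEEproof}

In the Zeno case, therefore, the conservation condition on the surfaces does not imply conservation of mass. It has to be imposed, and it then selects the solution. By Theorem~\ref{thm:occ}, the solution started from a point is unbounded near the corner on every interval $(0,t)$.

\section{Applications}
\label{sec:app}

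\subsection{The Sign of the Index}

\begin{prop}
\begin{enumerate}
\item If the matrices $\Sigma(q,0)$ are proportional, then $\kappa=0$ for every choice of sectors.
\item If $Q=\{0,1\}$ and $X_1=-X_0$, so that the deadband lies between two crossing lines, then $\kappa=0$ for every choice of noise.
\item If $Q=\{0,1\}$ and the two matrices are not proportional, both signs of $\kappa$ occur for suitable sectors.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) Here $\log m_e=g(e^+)-g(e^-)$ for a function $g$ on $Q$. By stationarity, $e^+$ and $e^-$ have the same law under $(w_e)$.

2) The entry angles in mode $q$ are $\pi$ and $\varphi_q-\pi$. Hence $M(0)$ is doubly stochastic and $(w_e)$ is uniform. Moreover, $m_{-e}=1/m_e$.

3) The function $g=\log(\rho_1/\rho_0)$ is not constant on the unit circle. Let $X_q$ be the complement of a thin closed sector about a direction $v_q$. The edges of each mode have total weight $\frac12$, so $\kappa$ is close to $\frac12(g(v_0)-g(v_1))$.
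\end{IEEEproof}

\subsection{A Compressor Shared by Three Zones}

For the system of Section~\ref{sec:mot}, inverting the projected covariance gives
\[
\rho_q(x)^2=\frac{|x|^2-\beta x_q^2}{\sigma_{\rm off}^2},\qquad
\beta=\frac{3(\sigma_{\rm on}^2-\sigma_{\rm off}^2)}{2\sigma_{\rm on}^2+\sigma_{\rm off}^2}.
\]
On the edge leading from $q$ to $p$, take the point with $x_q=1$ and $x_p=1+\delta$. Its squared norm is $6+6\delta+2\delta^2$. All the $m_e$ are equal, and
\[
\kappa=\frac12\log\frac{6+6\delta+2\delta^2-\beta(1+\delta)^2}{6+6\delta+2\delta^2-\beta}.
\]
This has the sign of $\sigma_{\rm off}-\sigma_{\rm on}$, which proves the claims in Section~\ref{sec:mot}.

\subsection{HVACs with a Pinched Deadband}

In Example~\ref{ex:hvac}, let the covariance be $\operatorname{diag}(\sigma_{\rm off}^2,\sigma_m^2)$ in the OFF mode and $\operatorname{diag}(\sigma_{\rm on}^2,\sigma_m^2)$ in the ON mode. Define acute angles by $\tan\gamma_0=\delta\sigma_m/\sigma_{\rm off}$ and $\tan\gamma_1=\delta\sigma_m/\sigma_{\rm on}$. Then $m_e=\cos\gamma_0/\cos\gamma_1$ on the edges of $X_0$, and $m_e=1$ on those of $X_1$. By symmetry, $\Lambda(s)^2$ is the product of the two row sums of $M(s)$:
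\[
\Lambda(s)^2=\Bigl(\frac{\cos\gamma_0}{\cos\gamma_1}\Bigr)^{s}\,\frac{\cos s(\frac\pi2-\gamma_1)}{\cos s(\frac\pi2+\gamma_0)}.
\]
Thus $\kappa=\frac12\log(\cos\gamma_0/\cos\gamma_1)$. The load has Zeno executions exactly when $\sigma_{\rm on}>\sigma_{\rm off}$, regardless of its thermal parameters. For $\tan\gamma_0=2$ and $\tan\gamma_1=1$, we find $\alpha\approx0.14$.

\section{Conclusion}

For planar SHS on overlapping sectors with nondegenerate noise, one explicit index decides both Zeno behavior and the finiteness of the mean number of switchings. The weak aggregate model is well posed among probability densities whatever the sign of the index. We have not treated degenerate noise, random switchings, surfaces that meet tangentially, or general corners in higher dimensions.

\appendix

\subsection{Proof of Lemma~\ref{lem:alpha} (Corner Exponent)}
\label{app:alpha}

For $0<a<b$ and $|s|<\pi/b$, the product formula for the sine gives
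\[
\log\frac{\sin sa}{\sin sb}=\log\frac ab+\sum_{n,j\ge1}\frac{(b^{2j}-a^{2j})s^{2j}}{j(\pi n)^{2j}}.
\]
So the nonzero entries of $M(s)$ are log-convex and bounded away from zero. The Perron root of a matrix with log-convex entries is log-convex~\cite{Kingman}. It is analytic here because it is simple.

As $|s|\to s^*$, some entry tends to infinity. This entry lies on a cycle, so $\Lambda(s)\to\infty$. Hence $\log\Lambda$ is strictly convex. The sine ratios are even in $s$, so $\Lambda'(0)=w^TM'(0)\mathbf 1=\kappa$. The existence, uniqueness and sign of $\alpha$ follow.

Suppose that $\alpha\ge1$. Then $s^*>1$, so every sector has opening less than $\pi$, and $\Lambda(1)\le1$. Choose $u>0$ so that $H^1_u=|x|$ on all edges. In each mode $H^1_u$ is linear, so it exceeds $|x|$ in the open sector by the triangle inequality. By (\ref{H}), $M(1)u>u$ in every entry. This gives $\Lambda(1)>1$, a contradiction. \hfill\qed

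\subsection{Estimates Near the Corner}
\label{app:est}

The estimates below hold for the minimal process and for all $\eps$-executions, conditionally on the past at any stopping time. The radius $R_0$ is small and fixed. The constants do not depend on $\eps$, $r$ or $R\le R_0$.

\begin{lem}\label{lem:tube}
(Tubes) Let $\gamma:[0,1]\to\mathbb R^2$ be Lipschitz with $\gamma(0)=0$. Let $\eta>0$, $0<r\le1$, and let $x(0)$ lie in a fixed bounded set. With probability at least $c$,
\[
|x(r^2t)-x(0)-r\gamma(t)|<\eta r\quad\text{for all }t\le1.
\]
Here $c$ depends on $\eta$ and the Lipschitz constant of $\gamma$. For the minimal process, the tube must avoid the origin. Moreover, for $r\le R_0$ the mean time spent before leaving $B_r$ is at most $Cr^2$.
\end{lem}
\begin{IEEEproof}
We use a standard barrier. Let $y(t)=(x(r^2t)-x(0))/r-\gamma(t)$ and $z=\eta^2-|y|^2$. While $z>0$, the drift of $e^{\lambda t}z^2$ is at least $e^{\lambda t}(\lambda z^2-Cz+c\eta^2)$. This is nonnegative for large $\lambda$. Optional stopping shows that $z$ stays positive up to time $1$ with probability at least $e^{-\lambda}$. The last claim follows from $L|x|^2\ge c$ on $B_{R_0}$.
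\end{IEEEproof}

\begin{lem}\label{lem:hit}
(Hitting probabilities) Let $\eps<r\le|x|\le R\le R_0$ with $r<R$. Let $p$ be the probability, starting from $(q,x)$, of reaching radius $r$ before radius $R$. Then
\begin{align*}
\alpha>0:&\quad c(|x|/R)^\alpha-C(r/R)^\alpha\le1-p\le C(|x|/R)^\alpha,\\
\alpha=0:&\quad |\,p\log(R/r)-\log(R/|x|)\,|\le C,\\
\alpha<0:&\quad c(|x|/r)^\alpha-C(R/r)^\alpha\le p\le C(|x|/r)^\alpha.
\end{align*}
\end{lem}
\begin{IEEEproof}
If $\alpha\ne0$, let $V=H^\alpha_u$ with $u$ the Perron vector of $M(\alpha)$. Then $V\asymp|x|^\alpha$. If $\alpha=0$, the system $(u-M(0)u)_e=\log m_e$ is solvable because $\kappa=0$, and we let
\[
V=\log\rho_q+u_{a(q)}(1-\theta_q/\varphi_q)+u_{b(q)}\theta_q/\varphi_q .
\]
Then $V=\log|x|+O(1)$. In both cases $L_0V=0$ and $JV=0$. For $|x|\le1$, Assumption~\ref{A1} gives
\begin{equation}
|(L-L_0)\psi|\le C(|\nabla\psi|+|x||\nabla^2\psi|), \label{pert}
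\end{equation}
so $|LV|\le C|x|^{\alpha-1}$.

Choose $s\ne0$ slightly larger than $\alpha$, with $s<\alpha+1$. The eigenvalue $1$ of $M(\alpha)$ is simple and $\Lambda(s)\ne1$, so $I-M(s)$ is invertible. By (\ref{H}), there is a vector $v$ such that $\Phi=\rho_q^s+H^s_v$ satisfies $J\Phi=0$. We have $|\Phi|\le C|x|^s$ and $L_0\Phi=\frac12s^2\rho_q^{s-2}$.

By (\ref{pert}), $L\Phi\ge|LV|$ on $B_{R_0}\setminus\{0\}$ if $R_0$ is small. Until the annulus is left, $V+\Phi$ is therefore a bounded submartingale and $V-\Phi$ a bounded supermartingale. Both are comparable to $|x|^\alpha$ if $\alpha\ne0$, and both equal $\log|x|+O(1)$ if $\alpha=0$. Optional stopping gives the claims.
\end{IEEEproof}

Fix $K\ge4$ so large that, whenever $Kr\le|x|\le R/K$,
\begin{equation}
\begin{aligned}
\alpha>0:&\quad 1-p\asymp(|x|/R)^\alpha,\quad p\ge\tfrac12,\\
\alpha=0:&\quad p\asymp\frac{\log(R/|x|)}{\log(R/r)},\quad 1-p\asymp\frac{\log(|x|/r)}{\log(R/r)},\\
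\alpha<0:&\quad p\asymp(|x|/r)^\alpha,\quad p\le\tfrac12 .
\end{aligned}\label{hit}
\end{equation}
An \emph{$r$-visit} begins when $x$ enters $B_r$ and ends when $|x|$ next equals $Kr$. A \emph{round} is an $(R/K)$-visit that begins at $|x|=R/K$. Define $\omega(y)$ to be $1$, $1+\log(R/y)$ or $(y/R)^\alpha$, according as $\alpha$ is positive, zero or negative.

\begin{lem}\label{lem:vis}
(Visits) Let $\eps<r\le R/K^2$. The mean number of $r$-visits in a round is comparable to $(R/r)^\alpha$, and
\begin{equation}
E\int_{\rm round}\omega(|x|\vee r)\,ds\le CR^2. \label{omega}
\end{equation}
Given $t>0$, if $R$ is small enough, the lower bound also holds for the visits that begin within time $t$ of the start of the round.
\end{lem}
\begin{IEEEproof}
By (\ref{hit}), a first $r$-visit occurs with probability comparable to $1$, $1/\log(R/r)$ or $(R/r)^\alpha$ in the three cases. After each visit, the round ends without a further one with conditional probability comparable to $(r/R)^\alpha$, $1/\log(R/r)$ or $1$. The ratio is $(R/r)^\alpha$ in each case, which proves the first claim.

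By Lemma~\ref{lem:tube}, the mean time in $B_y$ during a round is then at most $Cy^2(R/y)^\alpha$ for $r\le y\le R/K^2$. The whole round has mean length at most $CR^2$. So the left side of (\ref{omega}) is at most $CR^2+C\sum\omega(y)y^2(R/y)^\alpha$, summed over $y=2^jr\le R/K^2$. Since $\alpha<1$, this is at most $CR^2$.

By the upper bounds in Lemma~\ref{lem:hit}, the mean number of further visits from any state in the round is at most $C(R/r)^\alpha\omega(|x|\vee r)$. Apply this at time $s$, average over $s\in[0,t]$, and use (\ref{omega}). The visits that begin after time $t$ have mean number at most $C(R/r)^\alpha R^2/t$. The last claim follows.
\end{IEEEproof}

For the next two proofs, fix the initial state and $t$, and take $R<|x(0)|$. We use two facts, whose constants may depend on $R$.
\begin{itemize}
\item[(F1)] A round begins before time $t/2$ with probability at least $c$. This follows from Lemma~\ref{lem:tube}.
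\item[(F2)] The number of rounds begun by time $t$ has bounded moments of every order. So does the number of switchings outside rounds, if $\eps<R/(2K)$.
\end{itemize}
For (F2), note that each such event is followed by a displacement of fixed size before the next one, by (\ref{gap}). The $\frac13$-H\"older norm of $x$ on $[0,t]$ has bounded moments of every order by Kolmogorov's criterion.

\subsection{Proof of Theorem~\ref{thm:tri} (Trichotomy)}
\label{app:tri}

By (\ref{gap}), $N_t=\infty$ implies $\zeta\le t$. Conversely, consider the first arrival at a small radius $2^{-j}$. By Lemma~\ref{lem:tube}, with conditional probability at least $c$ the path circles the origin twice before reaching radius $2^{-j-1}$. This forces a switching. By the conditional Borel--Cantelli lemma, $\zeta\le t$ implies $N_t=\infty$ a.s.

Now let $r\to0$ in (\ref{hit}). If $\kappa\ge0$, no round reaches the origin, so $\zeta=\infty$ a.s. If $\kappa<0$, a round reaches it with probability at least $\frac12$. The mean duration is at most $CR^2$, so for small $R$ this happens within time $t/2$ with probability at least $\frac14$. With (F1), this proves 3).

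\emph{The case $\kappa>0$.} Take $s\in(\alpha,0)$, so that $\Lambda(s)<1$, and let $u$ be the Perron vector of $M(s)$. Each switching multiplies $H^s_u$ by $\Lambda(s)$. For small $\eta>0$, the function $H=H^s_u-\eta\rho_q^s$ is comparable to $|x|^s$, and each switching multiplies it by at most some $\lambda<1$. By (\ref{pert}),
\[
LH\le-c\eta|x|^{s-2}+C|x|^{s-1}\le0
\]
on $B_R\setminus\{0\}$ for small $R$. If $N$ counts the switchings since the start of a round, then $\lambda^{-N}H$ is a nonnegative supermartingale during the round. Since $H\ge cR^s$ there, a round has $n$ or more switchings with conditional probability at most $C\lambda^n$.

For $k\ge1$, the total over the rounds begun by time $t$ thus has $L^k$ norm at most $C\sum_jP(\text{round $j$ begins by time }t)^{1/k}$. This is finite by (F2), which proves 1).

\emph{The case $\kappa=0$.} For large $d$, let $\tau$ be the exit time from $Re^{-d}<|x|<R$. Let $N$ be the number of switchings up to $\tau$, and $A=\int_0^\tau|x|^{-2}ds$.

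The bounded function $\Theta=\theta_q(\varphi_q-\theta_q)$ satisfies $J\Theta\asymp1$ and $L_0\Theta=-\rho_q^{-2}$. Hence $-L\Theta\asymp|x|^{-2}$ near the origin, and It\^o's formula gives
\[
EN\le C(1+EA),\qquad EA\le C(1+EN).
\]
Let $U=V-\log R$, with $V$ as in Lemma~\ref{lem:hit}. Then $J(U^2)=0$, and
\[
L(U^2)=\nabla V^T\Sigma\nabla V+2U\,LV\asymp|x|^{-2}
\]
on $B_R\setminus\{0\}$, since $|\nabla V|\asymp|x|^{-1}$ and $|U\,LV|\le CR|x|^{-2}$. Therefore $EA\asymp EU(\xi(\tau))^2-U(\xi(0))^2$. We have $|U|=O(1)$ on the outer circle and $|U|=d+O(1)$ on the inner one. Lemma~\ref{lem:hit} now yields
\begin{equation}
\begin{aligned}
EN&\le Cd\,\omega(|x|)&&\text{from any $x$ in the annulus},\\
EN&\ge cd&&\text{from }|x|=R/K .
\end{aligned}\label{EN}
\end{equation}

A round reaches the inner circle with probability at most $C/d$. By (\ref{EN}), it has more than $n$ switchings with probability at most $C/d+Cd/n$. Taking $d=\sqrt n$ gives
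\begin{equation}
P(\text{a round has more than $n$ switchings})\le Cn^{-1/2}. \label{tail}
\end{equation}
So the count in one round, truncated at $n$, has conditional mean at most $C\sqrt n$. By (F2), $E\min(N_t,n)\le C\sqrt n$, which gives the upper bound in 2).

For the lower bound, start at $|x|=R/K$, and let $N'$ count the switchings up to $\min(\tau,t/2)$. Apply the first line of (\ref{EN}) at time $s$, average over $s\le t/2$, and use (\ref{omega}). This gives $E(N-N')\le CdR^2/t$. Fix $R$ so small that $EN'\ge cd$ for all large $d$. By the strong Markov property at the switching times,
\[
E(N')^2\le EN\,\bigl(1+2\sup_\xi E_\xi N\bigr)\le Cd^3 .
\]
By (\ref{tail}), $E[N';N'\le\eta d^2]\le C\sqrt\eta\,d$. For a small fixed $\eta$, it follows that $E[N';N'>\eta d^2]\ge cd$. The Cauchy--Schwarz inequality gives $P(N'>\eta d^2)\ge c/d$. Taking $n=\eta d^2$ and using (F1) completes the proof. \hfill\qed

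\subsection{Proof of Theorem~\ref{thm:occ} (Concentration)}
\label{app:occ}

Fix $R$ so that Lemma~\ref{lem:vis} applies with $t/4$ in place of $t$. By (F1) and (F2), the $r$-visits begun by time $3t/4$ have mean number at least $cr^{-\alpha}$. Those begun by time $t$ have mean number at most $Cr^{-\alpha}$.

All time in $B_r$ is spent during $r$-visits, each of mean length at most $Cr^2$. All switchings counted by $N_t(r)$ occur during $2r$-visits. By (\ref{gap}), each is followed by a displacement $c_0r$, completed within the same visit and before the next switching. This takes mean time at least $cr^2$, by Lemma~\ref{lem:tube} with $\gamma=0$. So a $2r$-visit contains at most $C$ such switchings on average. This proves both upper bounds.

At the start of an $r$-visit, apply Lemma~\ref{lem:tube} with $\eta=\frac18$. Use a path that moves to radius $r/2$, pauses, moves to radius $3r/2$, and circles the origin twice. With probability at least $c$, within time $r^2$ the visit then spends time $cr^2$ in $B_r$ and produces a switching at $r<|x|\le2r$. This proves both lower bounds. \hfill\qed

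\subsection{Proof of Theorem~\ref{thm:cont} (Unique Continuation)}
\label{app:cont}

We use two classical results for planar processes with bounded drift and bounded, uniformly positive definite covariance. Krylov's estimate~\cite[Ch.~2]{Krylov} states that such an It\^o process, run until it leaves a disc, satisfies $E\int|g(s,x(s))|\,ds\le C\|g\|_{L^3}$. The Harnack inequality~\cite{KS} states that the values on a disc of a function that is nonnegative and harmonic for such a diffusion on the doubled disc are comparable. The constants depend only on the discs and the bounds on the coefficients.

\emph{Step 1: an embedding of $X^*$.} For each edge $e$, choose a smooth function $\chi_e$ of the angle on the closed sector of mode $e^-$. It equals $1$ on $e$, has nonzero angular derivative there, and takes values in $[0,1)$ elsewhere. Its support is a thin subsector adjoining $e$, which lies in $X_{e^+}$ and contains no ray on which mode $e^-$ is entered. The two supports in a mode are disjoint.

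Let $\beta_p=\sin(\pi\theta_p/\varphi_p)$ on the closed sector of mode $p$. Define $g_p(p,x)=\beta_p(x)$ and
\[
g_p(q,x)=\beta_p(x)\sum_{e:\,e^-=q,\ e^+=p}\chi_e(x),\qquad q\ne p,
\]
read as zero off the supports. Then $Jg_p=0$. Also $g_p(q,x)<g_p(p,x)$ whenever $q\ne p$ and $x\in X_q\cap X_p$. With $k(r)=r^3/(1+r^3)$, put
\[
F(\xi)=k(|x|)\,\bigl(x,(g_p(\xi))_{p\in Q}\bigr)\in\mathbb R^{n},\qquad F(o)=0,
\]
where $n=2+|Q|$. This map is continuous, injective and proper. It is thus a homeomorphism of $X^*$ onto a closed set.

Define $F_\eps$ in the same way with $k((|x|-2\eps)\vee0)$ in place of $k(|x|)$. Its first and second derivatives are bounded uniformly in $\eps\le1$, and they converge to those of $F$.

\begin{lem}\label{lem:mp}
Let $\xi$ be continuous in $X^*$. Suppose that (\ref{mart}) is a martingale for every $\psi=G\circ F$ with $G\in C^2_c(\mathbb R^n\setminus\{0\})$. Then, from any stopping time at which $\xi\ne o$ until the next visit to $o$, the conditional law of $\xi$ is that of the minimal process. Moreover, (\ref{mart}) is a martingale for all $\psi\in\mathcal D_0$.
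\end{lem}
\begin{IEEEproof}
A small neighborhood $O$ of $(p,x_0)\in X$ consists of a disc in mode $p$, together with an open half-disc in mode $e^-$ for each edge $e\ni x_0$ with $e^+=p$. On $O$, the function $Y=k(|x|)(\beta_p(x)-g_p(\xi))$ is a smooth function of $F(\xi)$, because $x$ is a smooth function of $k(|x|)x$. It vanishes on the disc. On the half-discs it is positive, with gradient bounded away from zero. Hence $L(1-e^{-\lambda Y})\le0$ on $O$ for large $\lambda$.

Started at a rational time and stopped on leaving $O$, the process $1-e^{-\lambda Y}$ is a nonnegative supermartingale. It stays at zero once there. Countably many such neighborhoods cover $X$, so a.s. the path never passes from a disc to one of its half-discs. By continuity, the mode changes away from $o$ exactly according to (\ref{rule}).

Test functions of $x$ alone, supported away from $0$, have the form $G\circ F$. So between switchings $x$ solves the stopped martingale problem of the current mode, which is well posed~\cite{SV}. This proves the first claim. For the second, apply It\^o's formula on the locally finitely many excursions that leave the set near $o$ where $\psi$ is constant.
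\end{IEEEproof}

Every continuation satisfies the hypothesis of this lemma.

\emph{Step 2: existence.} Take any $\eps$-executions $\xi^\eps$ with the given initial law, where $\eps\to0$. The processes $(x^\eps,F_\eps(\xi^\eps))$ are continuous It\^o processes, with uniformly bounded covariance and with drift of uniformly linear growth. They are therefore tight. Pass to a subsequence and to an a.s.\ convergent representation. The limit has the form $(x,F(\xi))$, with $\xi$ continuous in $X^*$.

By Krylov's estimate and Fatou's lemma, $x$ spends zero time on the edges and at the origin. At all other times, injectivity of $F$ forces $q^\eps(t)=q(t)$ for small $\eps$. Bounded convergence now carries the martingale property (\ref{mart}) to the limit, both for $\psi\in\mathcal D_0$ and for all $C^2_c$ functions of $x$ alone.

The first class shows that $\xi$ is a continuation. The second shows that it solves (\ref{sde}), with $dW=\sigma^{-1}(dx-f\,dt)$. By Lemma~\ref{lem:mp}, it is a $0$-execution that extends the minimal process. Convergence of the whole family will follow from uniqueness.

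\emph{Step 3: a minorization.} Fix $R\le R_0$ and put $r_j=2^{-j}R$. For $\xi$ at radius $r_j$, let $P_j(\xi,\cdot)$ be the subprobability law of the minimal process on first reaching radius $r_{j-1}$. We claim that
\begin{equation}
P_j(\xi,\cdot)\ge c\,\nu_j \label{minor}
\end{equation}
for probability measures $\nu_j$, with $c$ independent of $j$ and $\xi$.

Rescale so that $r_j=1$. The bounds on the coefficients are uniform in $j$. Fix $(q_*,x_*)\in X$ with $|x_*|=1$, and construct a path on the unit circle as follows. It runs from $x$ to the nearer edge of the current mode and slightly beyond. It then crosses in the same way a sequence of edges leading to mode $q_*$, which exists by strong connectivity. It ends at $x_*$.

These paths have bounded length. By (\ref{gap}), for a small fixed $\eta$, every path within distance $\eta$ of one of them produces the same sequence of modes. By Lemma~\ref{lem:tube}, with probability at least $c$ the process arrives within $\eta$ of $x_*$ in mode $q_*$, without leaving $\frac12<|x|<2$.

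From there, consider the exit law from $X_{q_*}\cap\{\frac12<|x|<2\}$, restricted to $|x|=2$. By the Harnack inequality, it dominates a fixed multiple of the same law started at $x_*$. That law has mass at least $c$ by Lemma~\ref{lem:tube}. This proves (\ref{minor}).

\emph{Step 4: the exit law from the vertex.} Let $h(\xi)$ be the probability that the minimal process reaches radius $R$. By Lemma~\ref{lem:hit} with $r\to0$, we have $h\asymp(|x|/R)^{\alpha\vee0}$ on $B_R\setminus\{0\}$. The Markov kernels
\[
\tilde P_j(\xi,d\xi')=P_j(\xi,d\xi')\,h(\xi')/h(\xi)
\]
therefore satisfy (\ref{minor}) with a smaller $c$. For $\xi$ at radius $r_j$, the measure $\tilde P_j\cdots\tilde P_1(\xi,\cdot)$ is the exit law at radius $R$, conditioned on avoiding $o$. Any two of these measures differ by at most $(1-c)^j$ in total variation.

Any continuation leaves $B_R$ in finite time. To see this, let $g$ be a convex $C^2$ function that vanishes on $[0,\eta]$, with $g''\le2$ everywhere and $g''=2$ beyond $2\eta$. On $B_R$, the function $g(|x|)$ agrees with a member of $\mathcal D_0$, and
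\[
Lg(|x|)\ge cg''+g'\,(c/|x|-C)\ge c\,\mathbf 1_{\{|x|>2\eta\}}.
\]
Let $\eta\to0$. Since no time is spent at $o$, the mean exit time is at most $CR^2$.

Now start from a stopping time at which $\xi=o$. The process makes successive attempts, each running from radius $r_j$ to either $o$ or radius $R$. By continuity, it reaches radius $R$ after finitely many attempts. By Lemma~\ref{lem:mp}, its conditional exit law is a mixture of the measures $\tilde P_j\cdots\tilde P_1(\xi,\cdot)$. Since $j$ is arbitrary, this exit law is one fixed measure $\nu^R$. It depends neither on the past nor on the continuation.

\emph{Step 5: uniqueness.} From a continuation, delete each time interval that runs from an arrival at $o$ to the next arrival at radius $R$. What remains is a minimal process with the given initial law, followed by independent minimal processes started from $\nu^R$. Its law is the same for all continuations.

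The time deleted from a bounded interval is at most the time spent in $B_R$, which tends to zero a.s.\ as $R\to0$. By continuity of $\xi$, the shortened process converges to $\xi$ at every time. All continuations therefore have the same finite-dimensional distributions. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:pde} (Aggregate Model)}
\label{app:pde}

The laws of the continuation satisfy (\ref{fwd}) by (\ref{mart}). Since it solves (\ref{sde}), they have locally bounded first moments, and they have densities for almost every $t$ by Krylov's estimate. Stopping (\ref{mart}) at $\zeta$ gives (\ref{fwd}) for the killed process. Its mass is $P(\zeta>t)$, which is less than one when $\kappa<0$ by Theorem~\ref{thm:tri}.

For uniqueness we use the superposition principle~\cite[Theorem 2.5]{Trevisan}. Suppose that a weakly continuous curve of probability measures on $\mathbb R^n$ solves, on $[0,T]$, a Fokker--Planck equation whose Borel drift and covariance are integrable along the curve. Then it is the curve of marginals of a continuous solution of the associated martingale problem.

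Let $(\mu_t)$ be any family as in the theorem. Let $\chi$ be smooth with compact support and equal to $1$ near the origin. For $\psi\in\mathcal D_0$, the function $\psi-\psi(o)\chi(x/j)$ lies in $\mathcal D_c$. As $j\to\infty$, $L[\chi(x/j)]$ tends to zero boundedly. Since every $\mu_t$ has mass one, (\ref{fwd}) extends to $\mathcal D_0$.

In particular, it holds for $G\circ F_\eps$ with $G\in C^2_c(\mathbb R^n)$. By bounded convergence, it holds for $G\circ F$. By the chain rule, the images of $\mu_t$ under $F$ solve the Fokker--Planck equation with drift $LF$ and covariance $\nabla F\,\Sigma\,\nabla F^T$, both set to zero off $F(X)$. These coefficients are integrable by the moment bound, and the equation itself gives weak continuity.

The superposition principle gives a continuous process with these marginals. It stays in the closed set $F(X^*)$, so it equals $F(\xi)$ for a continuous process $\xi$. Since $\mu_t(\{o\})=0$ for almost every $t$, this process spends no time at $o$. By Lemma~\ref{lem:mp} it is a continuation on $[0,T]$, and we extend it past $T$ by a continuation with initial law $\mu_T$. Theorem~\ref{thm:cont} then determines $\mu_t$ for $t\le T$, and $T$ is arbitrary. \hfill\qed

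\end{document}
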